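# The Price of Overflow: Optimal Word Length for Coded Logistic Regression from Modular Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** How large must the finite field be in coded private training? We study protocols, such as CodedPrivateML, whose master sees only modular sums of low-degree functions over blocks of samples. The task is to compute a logistic gradient to accuracy $\epsilon$ when the margins are bounded by $B$. For data rounded to the nearest fixed-point number, fixed dimension, degree $O(\log(1/\epsilon))$ and datasets of large enough polynomial size, the smallest usable prime satisfies
$$\ln p=(1+o(1))\,\frac{\ln^2(1/\epsilon)}{\operatorname{arsinh}(\pi/B)}.$$
The lower bound allows wrap-around, any decoder and any number of rounds, and it extends to the training loss. We then allow any deterministic encoding of the individual entries and any modulus $q$. If the dimension $d$ lies between $\ln^7(1/\epsilon)$ and $1/\epsilon$, there are at most $\epsilon^{-1/4}$ blocks, and at most $\epsilon^{-3/2}$ sums are downloaded, the optimal word length is $\ln q=\Theta(B\log(1/\epsilon)\log d)$.

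## I. Introduction

Secret sharing works over finite fields, while learning works over the reals. CodedPrivateML, due to So, Güler and Avestimehr [1], connects the two by rounding the data and the weights to $l_x$ and $l_w$ fractional bits and reading the results as elements of $\mathbb F_p$. Workers evaluate a degree-$r$ approximation of the sigmoid on Lagrange-coded shares [2]. The master then reads the decoded gradient as a number with $l_x+r(l_x+l_w)$ fractional bits.

The convergence analysis in [1] lets $r$ grow, so $p$ must grow too. For gradient error $\epsilon$, both the degree and the precision are of order $\log(1/\epsilon)$. Every stored or transmitted symbol then has order $\log^2(1/\epsilon)$ bits. The choice of $p$, and the loss caused by quantization and overflow, are left as open challenges in [1].

It is not evident that this cost is necessary. Most of the computed bits lie far below the target accuracy. Wrapped values can sometimes be unwrapped, as in modulo sampling [3]. The master could also choose unusual polynomials, combine many rounds, or abandon fixed-point numbers. This leads to our question: *how short can the words be if overflow is allowed and the master decodes optimally?*

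We answer it for masters that learn about the data only through decoded block sums. Write $\ell=\ln(1/\epsilon)$ and $\lambda=\operatorname{arsinh}(\pi/B)$. Under the conditions on degree and dataset size given in Section IV, we prove the following.

1. With round-to-nearest fixed-point data, $\ln p\ge \ell^2/\lambda-O(\ell\ln\ell)$, however many rounds are used. The same bound holds for training to excess loss $\epsilon^2$.
2. The leading constant is attained for gradient evaluation, with the recovery threshold and privacy of [1]. This halves the word length of CodedPrivateML run with both precisions set to $\epsilon$, at the cost of polylogarithmically more queries.
3. In high dimension, no deterministic entrywise number format removes the barrier. With at most $\epsilon^{-3/2}$ downloaded sums, the modulus needs $\Theta(B\ell\log d)$ bits. This is again quadratic in $\ell$ when $d$ is a power of $1/\epsilon$.

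The first bound comes from two explicit datasets that have different gradients but the same power sums modulo $p$. The third rests on a structural fact. A modular sum over many random samples is informative only through polynomials that lift to small real polynomials. Such polynomials have few monomials, and few monomials cannot detect a high-order interaction spread over many features.

### A. Other related works

The closest work is by Costache, Smart, Vivek and Waller [4]. They bound the plaintext modulus needed to evaluate a given circuit without wrap-around under particular encodings. To our knowledge, earlier bounds do not cover decoders that exploit wrapped values, or arbitrary entrywise encodings.

Other approaches leave our model. Secure computation can truncate intermediate values [5], and recent delegation systems return to floating point after each product [6]. Analog coded computing gives up perfect privacy in order to avoid the field [7]. Over the reals, logistic regression from polynomial moments is studied in [8].

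Several of our tools are borrowed. The protocol uses Toom–Cook evaluation and interpolation. Encoding equal power sums as a multiple root is the classical approach to the Prouhet–Tarry–Escott problem, and our small-norm product is Atkinson's [9]. Fourier analysis of long modular sums is standard in linear sketching [10]. The gluing step in Lemma 3 is modeled on low-degree testing [11].

## II. System Model

The dataset is $\mathbf X\in[-1,1]^{m\times d}$, with rows $\mathbf x_k$ and labels $\mathbf y\in\{0,1\}^m$. Let $s(z)=1/(1+e^{-z})$. The cross entropy $C(\mathbf w)$ has gradient $\mathbf g(\mathbf w)-\mathbf X^\top\mathbf y/m$, where
$$\mathbf g(\mathbf w)=\frac1m\sum_{k=1}^m\mathbf x_k\,s(\mathbf x_k\cdot\mathbf w).$$

Fix $B\ge1$. A pair $(\mathbf X,\mathbf w)$ is *admissible* if $\|\mathbf w\|_2\le B$ and $|\mathbf x_k\cdot\mathbf w|\le B$ for all $k$.

The rows are split into $K$ blocks of size $m'=m/K$. After encoding, the master keeps $\mathbf y$ and $\mathbf X^\top\mathbf y$, but not $\mathbf X$. A *query* names a block and a function $P:[-1,1]^d\to\mathbb Z_q$. Its answer is the sum of $P(\mathbf x_k)$ over that block, modulo $q$. The master may be randomized, adaptive and computationally unbounded. We consider two classes of queries, each with a degree parameter $D\ge1$.

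- **Fixed-point queries.** The modulus is a prime $p>D$, and a positive integer scale $M$ is fixed in advance. The function $P$ is any polynomial over $\mathbb F_p$ of degree at most $D$ in $\mathrm{Round}(M\mathbf x)$, where rounding is to the nearest integer.
- **$D$-local queries.** The modulus $q\ge2$ is arbitrary. The function $P$ is any sum of functions that each depend on at most $D$ features.

A protocol is *$\epsilon$-accurate* if, for every admissible pair, the master given $\mathbf w$ outputs $\hat{\mathbf g}$ with $\|\hat{\mathbf g}-\mathbf g(\mathbf w)\|_2\le\epsilon$ with probability at least $0.9$. Asymptotic notation refers to $\epsilon\to0$ with $B$ fixed.

**Remark 1.** Each coordinate of a block gradient decoded in [1] is a fixed-point query with $D=r+1$. Local queries are much more general. Map each entry deterministically to any number of symbols in a finite ring of characteristic $q$, and apply a polynomial of degree at most $D$. Each additive coordinate of the result is $D$-local. This covers digit expansions, extension fields and residue number systems.

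## III. The Short-Word Protocol

The protocol has four components, parallel to those of [1]. It sends only small integer weights into the field and restores the precision afterwards. Assume $d\le1/\epsilon$.

### A. Quantization

Put $M=\lceil 2Bd^{3/2}/\epsilon\rceil$, $\bar{\mathbf x}_k=\mathrm{Round}(M\mathbf x_k)$ and $\bar{\mathbf w}=\mathrm{Round}(M\mathbf w)$. Let $E=\lceil\sqrt{\log_2(2BM)}\,\rceil$ and $\beta=2^E$.

Expand $\bar{\mathbf w}$ in signed base-$\beta$ digits. This gives a vector polynomial $\boldsymbol\omega(t)$ of degree less than $E$, with integer coefficients smaller than $\beta$ in absolute value, such that $\boldsymbol\omega(\beta)=\bar{\mathbf w}$.

### B. Encoding the Dataset and the Model

We use the following property of Lagrange coding [1], [2]. Suppose that
$$N\ge(2r+1)(K+T-1)+1,\qquad p\ge N+K+T. \tag{1}$$
Then $N$ workers, each holding one coded block, let the master evaluate any polynomial of degree at most $2r+1$ in a data block and a weight vector, on all $K$ blocks. With fresh masks for each weight vector, all shares seen by any $T$ workers are jointly independent of the data.

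The master encodes the data once. For each gradient it encodes $\boldsymbol\omega(0),\dots,\boldsymbol\omega(rE)$.

### C. Polynomial Approximation and Gradient Computation

Choose $\hat s(z)=\sum_{i\le r}c_iz^i$ of least degree such that $|\hat s-s|\le\epsilon/(2\sqrt d)$ on $[-B-\epsilon,B+\epsilon]$. Its coefficients never enter the field. The workers compute coded versions of
$$\mathbf S_i(t)=\sum_k\bar{\mathbf x}_k\,(\bar{\mathbf x}_k\cdot\boldsymbol\omega(t))^i,\qquad 0\le i\le r,\quad 0\le t\le rE .$$

### D. Decoding the Gradient

The master decodes these vectors and lifts them to the integers. It interpolates each $\mathbf S_i$ over $\mathbb Q$ and outputs
$$\hat{\mathbf g}=\frac1m\sum_{i\le r}c_iM^{-2i-1}\,\mathbf S_i(\beta).$$

We also use a *digit variant*. It writes $\bar{\mathbf x}_k=\boldsymbol\xi_k(2)$ and $\bar{\mathbf w}=\boldsymbol\omega(2)$, for vector polynomials with coefficients in $\{0,\pm1\}$, and encodes each digit separately. The master decodes all coefficients in $t$ of $\sum_k\boldsymbol\xi_k(t)(\boldsymbol\xi_k(t)\cdot\boldsymbol\omega(t))^i$ and then sets $t=2$.

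## IV. Theoretical Results

Let $\psi(z)=z\,s(z)$, so that $\mathbf w\cdot\mathbf g(\mathbf w)$ is the average of $\psi$ over the margins. The first lemma shows that high-order differences of $\psi$ are not too small.

**Lemma 1.** *For $0<t_1<\dots<t_u$, the divided difference of $\psi$ at the nodes $0,\pm t_1,\dots,\pm t_u$ has absolute value at least $2/\prod_{i\le u}(\pi^2+t_i^2)$.*

*Proof.* See Appendix A.

The second lemma shows that moments which overflow do not help the master.

**Lemma 2.** *There are $a_B,c_B>0$ with the following property. Let $j\ge2$ be even and let $p>D$ be prime. Suppose that*
$$M\ge\max(16j^6,2D^2),\qquad \lfloor M/(2j)\rfloor^j\ge p,\qquad m'\ge e^{a_B(j+\sqrt D\ln 2D)}.$$
*Then there are two lists of $m'$ integers in $[-M,M]$ whose power sums of degree at most $D$ agree modulo $p$, while their averages of $t\mapsto(t/M)\,s(Bt/M)$ differ by at least $c_Be^{-\lambda j}$.*

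*Proof.* See Appendix B.

The third lemma concerns the Boolean cube with the uniform measure. Write $\chi(\theta)=e^{2\pi i\theta}$ and $v_0=2^{-27D}$.

**Lemma 3.** *Let $F$ be a real polynomial of degree at most $D$ on a Boolean cube of any dimension, with $\operatorname{Var}\chi(F)\le v_0$. Then there is a polynomial $H$ of degree at most $D$ such that $H-F$ is integer-valued and $\operatorname{Var}H\le v_0$. If $qF$ is integer-valued, then $H$ has at most $q^2$ nonzero nonconstant Fourier coefficients.*

*Proof.* See Appendix C.

We now give the main results.

**Theorem 1 (fixed-point data).** *There is a constant $A_B$ with the following property. Let $D\le\epsilon^{-1/5}$ and $m'\ge e^{A_B(\ell+\sqrt D\ln 2D)}$. Suppose a protocol with any number of fixed-point queries satisfies either of these conditions:*

- *(Gradient) It is $\epsilon$-accurate.*
- *(Training) On every labeled dataset with rows of norm at most 1, with probability at least $0.9$, it finds a point of the ball $\|\mathbf w\|_2\le B$ whose loss is within $\epsilon^2$ of the minimum over that ball.*

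*Then $\ln p\ge\ell^2/\lambda-O(\ell\ln\ell)$.*

**Theorem 2 (arbitrary entrywise encodings).** *There is an absolute constant $A$ with the following property. Let $d\ge A$ be even, $D\le d^{1/6}$ and $\ln(nqK)\le d^{1/6}$. Put*
$$u=\left\lceil\frac{12\ln(40nq)}{\ln d}\right\rceil ,$$
*and suppose $m'\ge Bn^2(\ln q)\,e^{A(D+u)}$. Then every $\epsilon$-accurate protocol that makes at most $n$ adaptive $D$-local queries modulo $q$ satisfies*
$$\epsilon\ \ge\ \frac{e^{-20u/B}}{64B\sqrt{nu}}. \tag{2}$$

*In particular, let $\epsilon$ be small, and let $d$ be even with $\ell^7\le d\le1/\epsilon$. If $D\le d^{1/6}$, $K\le\epsilon^{-1/4}$, $n\le\epsilon^{-3/2}$ and $m'\ge e^{A'_B(D+\ell)}$ for a suitable constant $A'_B$, then*
$$\ln q\ge B\,\ell\ln d/1000. \tag{3}$$

**Theorem 3 (achievability).** *Let $d\le1/\epsilon$ and let $N$ satisfy (1). Both protocols of Section III have $r\le(1+o(1))\lambda^{-1}\ln(\sqrt d/\epsilon)$ and $D=r+1$. They are $T$-private, and have error at most $\epsilon$ on every admissible pair, for suitable primes as follows.*

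- *The main protocol makes $O(Kd\ell^{5/2})$ fixed-point queries, and*
$$\ln p\le\ln(mN)+(1+o(1))\,\lambda^{-1}\ln(\sqrt d/\epsilon)\,\ln(d^{5/2}/\epsilon).$$
- *The digit variant makes $O(Kd\ell^3)$ local queries, and $\ln p\le\ln(mN)+O(B\ell\ln(d\ell))$. The implied constant in the last bound is absolute.*

**Remark 2.** Take $D=O(\ell)$, at least as large as in Theorem 3. Then the hard datasets have size polynomial in $1/\epsilon$, far below the modulus, so the bounds are not caused by the number of summands. Let $m$ and $N$ be polynomial in $1/\epsilon$. Theorems 1 and 3 then match to leading order when $\ln d=o(\ell)$. Theorems 2 and 3 match up to an absolute constant in the range of (3).

**Remark 3.** Additional workers permit a larger degree, but a moderate increase does not help. For $D\le\ell^3$, Theorem 1 gives the same bound with blocks of size $p^{o(1)}$.

**Remark 4.** If $n$ and $q$ are polynomial in $d$, then $u=O(1)$ and (2) gives $\epsilon=\Omega(n^{-1/2})$. With such short words, exact sums over large blocks improve with $n$ no faster than Monte Carlo sampling.

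*Proof of Theorems 1–3.* See Appendices D, E and F.

### A. Complexity Analysis

The table compares the cost of one gradient when $\ln d=o(\ell)$ and $m,N$ are polynomial in $1/\epsilon$. The first row counts the $l_x+r(l_x+l_w)$ fractional bits of [1] with $l_x=l_w=\log_2M$.

| Protocol | $\ln p$ | Symbols per entry | Queries |
|---|---|---|---|
| CodedPrivateML | $(2+o(1))\ell^2/\lambda$ | 1 | $Kd$ |
| Main protocol | $(1+o(1))\ell^2/\lambda$ | 1 | $O(Kd\ell^{5/2})$ |
| Digit variant | $O(\ell\ln(d\ell))$ | $O(\ell)$ | $O(Kd\ell^3)$ |

The main protocol halves storage and increases computation. The digit variant reduces the modulus only, since it stores more symbols.

## V. Conclusion and Discussion

We determined the word length needed to recover a logistic gradient from modular block sums. For fixed-point data, avoiding overflow altogether is optimal to leading order. In high dimension and with limited download, no deterministic entrywise format avoids a cost of order $\log(1/\epsilon)\log d$.

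The results are asymptotic, and we report no experiments. The lower bounds do not cover a master that retains the data, interacts sample by sample, or exploits cross-block terms in the undecoded worker messages. Theorem 2 does not cover encoders that mix features or draw fresh randomness for each entry. Extending it to such encoders, and finding the sharp constant in (3), remain open.

## Appendix

### A. Proof of Lemma 1

Let $a_k=(2k+1)\pi$. The partial fraction expansion of $\tanh$ gives
$$\psi(z)=\frac z2+\sum_{k\ge0}\Big(2-\frac{2a_k^2}{z^2+a_k^2}\Big).$$

Let $\Omega(z)=z\prod_i(z^2-t_i^2)$. The divided difference of $1/(z-c)$ at the roots of $\Omega$ is $-1/\Omega(c)$. Applying this at the two poles of $1/(z^2+a^2)$ shows that its divided difference is $(-1)^u/\big(a^2\prod_i(a^2+t_i^2)\big)$.

The divided difference of $\psi$ is therefore
$$(-1)^{u+1}\sum_{k\ge0}\frac{2}{\prod_i(a_k^2+t_i^2)}.$$
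All terms have the same sign, and the term $k=0$ gives the claim. ∎

### B. Proof of Lemma 2

Identify a signed measure on $\mathbb Z$ with a Laurent polynomial $U(z)=\sum_tU_tz^t$, and let $\|U\|=\sum_t|U_t|$. This norm is submultiplicative. Over $\mathbb R$, the measure annihilates all polynomials of degree less than $j$ exactly when $(z-1)^j$ divides $U$. Put $f(x)=x\,s(Bx)=\psi(Bx)/B$.

**Step 1: a real measure.** Consider the divided difference at the nodes $x_i=\cos(i\pi/j)$, $0\le i\le j$. Its weights alternate in sign. Applying it to the Chebyshev polynomial of degree $j$ shows that their absolute values sum to $2^{j-1}$.

The monic node polynomial takes the value $-2^{1-j}\sin\theta\sin j\theta$ at $\cos\theta$. Evaluating it at $\sqrt{-1}\,\sinh\lambda$ gives
$$\prod_{x_i>0}(\sinh^2\lambda+x_i^2)=2^{1-j}\coth\lambda\,\sinh(j\lambda). \tag{4}$$

Let $L=4j^3$ and $h=\lfloor M/L\rfloor$. Round $Lx_i$ toward zero to an integer $k_i$, and move $x_i$ to $k_ih/M$. The nodes stay symmetric and move toward zero, so the product in (4) does not increase.

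Each node moves by at most $1/L+L/M\le2/L$. The original gaps are at least $2/j^2$, so each gap retains at least a fraction $1-1/(2j)$ of its length. Each weight is the reciprocal of a product of $j$ gaps, so it at most doubles.

Normalize the new weights to total mass one and place them at the integers $k_i$. This gives a real $U^0$ supported in $[-L,L]$ and divisible by $(z-1)^j$. Since $\sinh\lambda=\pi/B$, Lemma 1 and (4) yield
$$\Big|\sum_tU^0_t\,f(th/M)\Big|\ge\frac{\tanh\lambda}{B\sinh(j\lambda)}\ge2c_Be^{-\lambda j},\qquad c_B=\frac{\tanh\lambda}{B}. \tag{5}$$

**Step 2: integer weights.** Round each coefficient of $m'U^0/(z-1)^j$ to the nearest integer, and multiply back by $(z-1)^j$. The result $U^1$ has integer coefficients and support in $[-L,L]$. It satisfies $\|U^1-m'U^0\|\le2^j(2L+1)$. Set $U(z)=U^1(z^h)$.

**Step 3: cancelling the higher moments.** Let $b=\lfloor M/(2j)\rfloor$. Since $b^j\ge p$, every $c\in\{0,\dots,p-1\}$ can be written as $\sum_{i<j}c_ib^i$ with $0\le c_i<b$. Define
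$$G_c(z)=\sum_{i<j}(z^{c_i}-1)(z^b-1)^i(z-1)^{j-1-i}.$$
Then $G_c\equiv c\,(z-1)^j$ modulo $(z-1)^{j+1}$. Moreover $\|G_c\|\le j2^j$ and $\deg G_c\le M/2$.

For $0\le k\le D$, let $t$ be the largest integer with $\binom t2\le k$. Define
$$V_k(z)=(z-1)^{k-\binom t2}\prod_{1\le a<a'\le t}(z^{a'-a}-1).$$
Up to a monomial factor, the product is a $t\times t$ Vandermonde determinant. Also $k-\binom t2<t$. Hence $\|V_k\|\le2^tt!=e^{O(\sqrt D\ln2D)}$, and $\deg V_k\le D^2\le M/2$.

We have $V_k\equiv v_k'(z-1)^k$ modulo $(z-1)^{k+1}$, where $v_k'$ is a product of positive integers that are at most $D$. Thus $v_k'$ is invertible modulo $p$.

Now take $i=j,\dots,D$ in order. Suppose that $U\equiv c'(z-1)^i$ modulo $(p,(z-1)^{i+1})$. Add $G_cV_{i-j}$ to $U$, where $c\equiv-c'/v'_{i-j}\pmod p$. This raises the order of vanishing modulo $p$ to at least $i+1$.

The final $U$ is supported in $[-M,M]$, satisfies $U(1)=0$, and vanishes modulo $(p,(z-1)^{D+1})$. Applying $(z\,d/dz)^i$ at $z=1$ gives $\sum_tU_tt^i\equiv0\pmod p$ for all $i\le D$. For $a_B$ large enough,
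$$\|U-m'U^0(z^h)\|\le e^{O(j+\sqrt D\ln2D)}\le m'c_Be^{-\lambda j}. \tag{6}$$

**Step 4: the lists.** The positive and negative parts of $U$ are multisets of equal size $\|U\|/2\le m'$. Pad both with zeros to size $m'$. Since $|f|\le1$ on $[-1,1]$, (5) and (6) give the stated gap. ∎

### C. Proof of Lemma 3

Use coordinates in $\{0,1\}^d$. An integer-valued polynomial has integer monomial coefficients. If its degree is at most $D$, its Fourier coefficients therefore lie in $2^{-D}\mathbb Z$. In particular, it is either constant or has variance at least $4^{-D}$.

Applying this observation to $qH$, Parseval's identity bounds the number of nonzero nonconstant coefficients by $4^Dq^2v_0\le q^2$. It remains to construct $H$, which we do by induction on $d$.

**Base case, $d\le9D$.** Every value of $\chi(F)$ lies within $(2^dv_0)^{1/2}$ of the mean. We have $|\chi(\theta)-1|\ge4|\theta|$ for $|\theta|\le1/2$. So we can choose $H\equiv F\pmod 1$ with
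$$|H(x)-H(0)|\le\tfrac12(2^dv_0)^{1/2}\quad\text{for all }x.$$
The monomial coefficients of $H$ of degree above $D$ are integers. They are alternating sums of at most $2^d$ of these differences, so their absolute values are at most $\frac12 2^{3d/2}v_0^{1/2}\le\frac12$. Hence they vanish. The same inequality for $\chi$ gives $\operatorname{Var}H\le\operatorname{Var}\chi(F)/16$.

**Inductive step, $d>9D$.** By the law of total variance, for each $i$ one of the two half-cubes determined by $x_i$ has $\operatorname{Var}\chi(F)\le v_0$. After reflecting coordinates, this half is $\{x_i=0\}$ for every $i$. The induction hypothesis gives a polynomial $H_i$ on it. Adding an integer, we arrange $H_i(0)=F(0)$.

On $\{x_i=x_k=0\}$, the polynomial $H_i-H_k$ is integer-valued. Its standard deviation is at most $2\sqrt{2v_0}<2^{-D}$. It is thus constant, and it vanishes at the origin, so it is zero.

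For $|S|\le D$, define the coefficient of the monomial $x^S$ in $H$ to be its coefficient in any $H_i$ with $i\notin S$. The agreement just shown makes this well defined. The polynomial $H$ restricts to each $H_i$, and $H-F$ has integer coefficients.

Let $\sigma^2=\operatorname{Var}H$. Decompose $H=H'+(-1)^{x_i}H''$, with $H'$ and $H''$ independent of $x_i$. By Parseval, the quantities $\mathbb E(H'')^2$ sum over $i$ to at most $D\sigma^2$. Choose $i$ with $\mathbb E(H'')^2\le\sigma^2/9$. Then $H_i=H'+H''$ has standard deviation at least $(\sqrt8-1)\sigma/3$. It follows that $\sigma^2\le3v_0$.

To improve this bound, let $Y=H(x)-H(x')$ for independent uniform $x,x'$. Bonami's inequality [12, Ch. 9] states that $\mathbb EY^4\le9^D(\mathbb EY^2)^2$ for polynomials of degree at most $D$ on a cube. Using $1-\cos t\ge t^2/2-t^4/24$, we obtain
$$v_0\ge\mathbb E[1-\cos2\pi Y]\ge4\pi^2\sigma^2-\tfrac83\pi^49^D\sigma^4\ge\sigma^2 .$$
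The last step uses $\sigma^2\le3\cdot2^{-27D}$. This completes the induction. ∎

### D. Proof of Theorem 1

Set all features except the first to zero, and take $w=B$. Call two datasets *twins* if every query has the same answer on both.

**(Gradient)** Set all labels to zero. The output has the same distribution on twins, so their gradients differ by at most $2\epsilon$.

The constant datasets $0$ and $1/(3M)$ are twins. Their gradients differ by at least $1/(6M)$, so $M=\Omega(1/\epsilon)$.

Let $j$ be the largest even integer with $c_Be^{-\lambda j}>2\epsilon$. Then $j=\ell/\lambda-O(1)$. For small $\epsilon$ and large $A_B$, the first and third conditions of Lemma 2 hold.

If the second condition also held, we could divide the two lists by $M$ and repeat them in every block. This would give twins with a gap above $2\epsilon$. Therefore $p>\lfloor M/(2j)\rfloor^j$, and
$$\ln p\ge(\ell/\lambda-O(1))(\ell-O(\ln\ell)).$$

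**(Training)** Let $\kappa_0=(1-s(B))/3$. It suffices to show that twins with block size $\lfloor\kappa_0m'\rfloor$ have gradient gap $\Delta=O(\epsilon)$ at $w=B$. The argument above then applies with different constants.

Give the twins the label 0, and number them so that the second has the larger gradient. Fill every block to size $m'$ with samples $x=1$, labeled identically in both datasets. Let $\kappa\in[\kappa_0/2,\kappa_0]$ be the fraction of original samples, and let $C_0,C_1$ be the two losses. The master's view, including $\mathbf X^\top\mathbf y$, is the same for both.

The derivative $C_0'(B)$ is positive if all added labels are 0, and negative if all are 1. Changing one label changes it by $1/m$. Choose the labels so that $-1/m\le C_0'(B)\le0$. Then $B$ minimizes $C_0$ on $[-B,B]$.

If $\kappa\Delta<2/m$, then $\Delta=O(\epsilon)$ already. Otherwise $C_1'(B)\ge\kappa\Delta/2$. Since $C_1''\le1/4$, the minimizer of $C_1$ on $[-B,B]$ is at most $B-2\kappa\Delta$.

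Both losses have second derivative at least $s'(B)/2$ on this interval. Some output is $\epsilon^2$-optimal for both, so it lies within $2\epsilon/\sqrt{s'(B)}$ of each minimizer. Hence $\Delta=O(\epsilon)$. ∎

### E. Proof of Theorem 2

Set all labels to zero, and put
$$R=d^{2/3},\quad \mathbf w=\tfrac BR\mathbf 1,\quad j=2u,\quad h=\lfloor R/j\rfloor,\quad \gamma=\tfrac1{4\sqrt n},\quad G=6400n .$$
Then $\|\mathbf w\|_2\le B$. For large $d$ we have $j\le R$, so $R/(2j)\le h\le R/2$.

**Step 1: gadgets.** A *gadget* is a uniformly random sequence of disjoint sets $I_1,\dots,I_j\subset[d]$, each of size $h$. It has one vertex in $\{\pm1\}^d$ for each $\mathbf v\in\{\pm1\}^j$. This vertex equals $v_a$ on $I_a$ and has alternating signs on the remaining coordinates.

The number of remaining coordinates is even. The margin of the vertex is therefore $\frac\eta2\sum_av_a\in[-B,B]$, where $\eta=2Bh/R\ge B/j$.

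For $\sigma=\pm1$, the *$\sigma$-half* consists of the vertices with $\prod_av_a=\sigma$. The average of $\psi$ over its margins is $\psi_0+\sigma\Delta$. Here $\psi_0$ is a known constant, and $2^j\Delta$ is the $j$-th central difference of $\psi$ at 0 with step $\eta$. By Lemma 1,
$$|\Delta|\ge2\binom{2u}{u}4^{-u}\prod_{i\le u}\Big(1+\frac{\pi^2}{i^2\eta^2}\Big)^{-1}\ge\frac{e^{-\pi^2/\eta}}{\sqrt u}\ge\frac{e^{-20u/B}}{\sqrt u}. \tag{7}$$
We used $\binom{2u}u4^{-u}\ge1/(2\sqrt u)$ and $\prod_{i\ge1}(1+y^2/i^2)=\sinh(\pi y)/(\pi y)\le e^{\pi y}$.

If a set $S$ misses some $I_a$, the character $\prod_{i\in S}x_i$ has the same sum on both halves. Indeed, flipping $v_a$ exchanges the halves and preserves the character.

For a fixed $S$ with $|S|\le D$, a union bound over ordered $j$-tuples in $S$ gives
$$\Pr[S\text{ meets every }I_a]\le\frac{D^jh^j}{d(d-1)\cdots(d-j+1)}\le\Big(\frac{2Dh}d\Big)^j\le d^{-u/3}. \tag{8}$$

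**Step 2: the hard distributions.** Draw $G$ independent gadgets, denoted collectively by $\mathcal I$. Draw independent signs $\sigma_1,\dots,\sigma_G$. Under the laws $\mathbb P_+$, $\mathbb P_-$ and $\mathbb P_0$, the signs have mean $\gamma$, $-\gamma$ and $0$ respectively. Each block contains:

- $\lfloor m'/(G2^j)\rfloor$ copies of the $\sigma_i$-half of gadget $i$, for every $i$;
- $m_0=\lceil2v_0^{-1}\ln(200q^n)\rceil$ fresh uniform samples from $\{\pm1\}^d$;
- zero vectors in all remaining positions.

For large $A$, the assumption on $m'$ ensures that the gadgets fill a fraction $\kappa\in[1/4,1/2]$ of each block. It also ensures that $m_0\le m'/2$ and $Bm_0/m'\le\gamma|\Delta|/16$.

We have $Km_0=e^{O(d^{1/6})}$. By Hoeffding's inequality, a uniform sample has margin outside $[-B,B]$ with probability at most $2e^{-d^{1/3}/2}$. So the instance is admissible with probability at least $0.99$. In that case
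$$\big|\mathbf w\cdot\mathbf g(\mathbf w)-\kappa(\psi_0+\bar\sigma\Delta)\big|\le\gamma|\Delta|/16,$$
where $\bar\sigma$ is the average sign. By Chebyshev's inequality, under $\mathbb P_\pm$ we have $\pm\bar\sigma\ge\gamma/2$ with probability at least $0.99$.

Suppose (2) fails. Then $B\epsilon<\gamma|\Delta|/16$ by (7). The sign of $(\mathbf w\cdot\hat{\mathbf g}-\kappa\psi_0)\Delta$ then identifies each of $\mathbb P_+$ and $\mathbb P_-$ with probability at least $0.88$.

We will show that, for every value of the master's coins, the two transcript distributions have total variation distance below $1/3$. This gives a contradiction. Fix the coins, and assume without loss of generality that exactly $n$ queries are made.

**Step 3: each transcript sees few monomials.** Fix $\tau\in\mathbb Z_q^n$. It determines the queries $P_t$ and blocks $b_t$ chosen when the answers are $\tau$. Lift each local term of each $P_t$ to an integer-valued function. For $\mathbf a\in\mathbb Z_q^n$ and a block $b$, put
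$$F_{\mathbf a,b}=\frac1q\sum_{t:\,b_t=b}a_tP_t .$$
On the cube, this is a polynomial of degree at most $D$. Modulo 1, it is additive in $\mathbf a$.

Call $\mathbf a$ *smooth* if $\operatorname{Var}\chi(F_{\mathbf a,b})\le v_0$ for every $b$. The subgroup generated by the smooth vectors is generated by at most $n\log_2q$ of them, because each new generator at least doubles its size.

Apply Lemma 3 to each such generator and each of the at most $n$ queried blocks. Let $\mathcal F_\tau$ be the family of nonempty sets in the resulting Fourier supports. Then $|\mathcal F_\tau|\le n^2q^3$, and each of its sets has size at most $D$. By additivity, for every smooth $\mathbf a$, each $F_{\mathbf a,b}$ agrees on the cube, modulo 1, with a polynomial whose Fourier support lies in $\mathcal F_\tau\cup\{\varnothing\}$.

Call a gadget *exposed* if some $S\in\mathcal F_\tau$ meets all its sets. This depends only on $\tau$ and that gadget. By (8), it has probability at most $\delta=n^2q^3d^{-u/3}$. The choice of $u$ gives $d^{u/3}\ge(40nq)^4$, so $G\delta\le1/(100q)$. Hence
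$$\Pr[\text{at least }n\text{ gadgets are exposed}]\le(G\delta)^n\le q^{-n}/100. \tag{9}$$

**Step 4: unexposed signs have almost no effect.** The transcript equals $\tau$ exactly when all $n$ queries determined by $\tau$ return their prescribed answers. Let $Z$ be the multiset of gadget samples and zero vectors in one block. Fourier inversion gives
$$\Pr[\tau\mid\mathcal I,\boldsymbol\sigma]=q^{-n}\sum_{\mathbf a}\chi\Big(-\frac{\mathbf a\cdot\tau}q\Big)\prod_b\Big[\big(\mathbb E\chi(F_{\mathbf a,b})\big)^{m_0}\,\chi\Big(\sum_{\mathbf x\in Z}F_{\mathbf a,b}(\mathbf x)\Big)\Big].$$

The nonsmooth vectors contribute at most $(1-v_0)^{m_0/2}\le q^{-n}/200$ in total. By Steps 1 and 3, the terms with smooth $\mathbf a$ do not depend on the signs of unexposed gadgets. Changing those signs therefore changes the conditional probability by at most $q^{-n}/100$.

If fewer than $n$ gadgets are exposed, let $Q_\tau$ be the minimum of $\Pr[\tau\mid\mathcal I,\boldsymbol\sigma]$ over the unexposed signs. Otherwise let $Q_\tau=0$. Then $Q_\tau\ge0$ depends only on $\mathcal I$ and the exposed signs. By (9),
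$$\mathbb E_0Q_\tau\ge\mathbb P_0(\tau)-q^{-n}/50. \tag{10}$$

**Step 5: comparing the transcripts.** Changing the law of the exposed signs gives
$$\mathbb P_\pm(\tau)\ge\mathbb E_\pm Q_\tau=\mathbb E_0\Big[Q_\tau\prod_{i\text{ exposed}}(1\pm\gamma\sigma_i)\Big].$$
By the Cauchy–Schwarz inequality,
$$\sqrt{\mathbb P_+(\tau)\mathbb P_-(\tau)}\ge(1-\gamma^2)^{n/2}\,\mathbb E_0Q_\tau\ge\tfrac{31}{32}\,\mathbb E_0Q_\tau .$$

Sum over the $q^n$ transcripts and use (10). This gives $\rho:=\sum_\tau\sqrt{\mathbb P_+(\tau)\mathbb P_-(\tau)}\ge0.949$. The total variation distance is at most $\sqrt{1-\rho^2}<1/3$, which proves (2).

**Step 6: proof of (3).** Suppose that $\ln q<B\ell\ln d/1000$. Since $d\ge\ell^7$, we have $\ln(nqK)\le d^{1/6}$ for small $\epsilon$. Also $u\le(0.012B+o(1))\ell$. The condition on $m'$ therefore holds for large $A'_B$.

With $n\le\epsilon^{-3/2}$, inequality (2) now gives $\epsilon\ge\epsilon^{0.24+0.75+o(1)}$. This is false for small $\epsilon$. ∎

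### F. Proof of Theorem 3

**(Degree)** We use Bernstein's theorem [13, Thm. 8.2]. If a function is analytic and bounded by $V$ in the Bernstein ellipse with parameter $\rho>1$ of an interval, it has a degree-$r$ approximation on that interval with error at most $2V\rho^{-r}/(\rho-1)$.

Fix $0<\lambda'<\lambda$. The ellipse for $[-B-\epsilon,B+\epsilon]$ with $\rho=e^{\lambda'}$ has semiminor axis $(B+\epsilon)\sinh\lambda'$. For small $\epsilon$, this is at most a constant smaller than $\pi$, so $s$ is uniformly bounded there. Letting $\lambda'$ tend to $\lambda$ gives the bound on $r$. Since $\lambda\ge1/B$ and $d\le1/\epsilon$, we have $r\le2B\ell$ for small $\epsilon$.

**(Accuracy)** The polynomial $\mathbf S_i$ has degree at most $rE$, so the interpolation is exact if nothing wraps around. In both variants the output is then $\frac1m\sum_k(\bar{\mathbf x}_k/M)\,\hat s(\hat z_k)$, where $\hat z_k=\bar{\mathbf x}_k\cdot\bar{\mathbf w}/M^2$. We have
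$$|\hat z_k-\mathbf x_k\cdot\mathbf w|\le\frac{d+B\sqrt d}{2M}\le\frac{Bd}M\le\epsilon .$$
Since $s$ is $\frac14$-Lipschitz and bounded by 1,
$$\|\hat{\mathbf g}-\mathbf g(\mathbf w)\|_2\le\sqrt d\,\Big(\frac\epsilon{2\sqrt d}+\frac{Bd}{4M}+\frac1{2M}\Big)\le\epsilon .$$

**(Word length)** In the main protocol, the entries of $\boldsymbol\omega(t)$ at the queried points are at most $W=E\beta(rE)^E$ in absolute value. As $E=O(\sqrt\ell)$, we have $\ln W=O(\sqrt\ell\ln\ell)$. Every decoded integer has absolute value at most $mM(dMW)^r$. There are $Kd(r+1)(rE+1)$ queries.

In the digit variant, each number has at most $E'=O(\ell)$ digits. Every decoded integer has absolute value at most $mE'(dE'^2)^r$. There are at most $Kd(r+1)(2r+1)E'$ queries.

In each case, take the least prime that exceeds both twice the stated bound and $N+K+T$. Nothing then wraps around, and Bertrand's postulate gives the claimed estimates for $\ln p$.

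**(Privacy and recovery)** Every evaluated polynomial has total degree at most $2r+1$, and degree at most $r+1$ in the data symbols. Thus $D=r+1$. Recovery and $T$-privacy follow from the property of Lagrange coding stated in Section III-B. ∎
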